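# Sharp sample size thresholds for weak periodic vector autoregressions with product noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard example of uncorrelated but dependent innovations is the product of $m+1$ consecutive Gaussian variables. For each fixed $m$, the least squares estimator of a periodic vector autoregression driven by this noise is asymptotically normal, and the modified Wald test is valid. We ask how the number $N$ of observed cycles must grow with $m$ for these conclusions to persist, and we find the exact exponential rates. Consistency begins at $N\approx2.07^m$. Asymptotic normality and the validity of the modified test begin at $N\approx5.44^m$. In between, the estimator has a stable limit and the test statistic has a Logan–Mallows–Rice–Shepp limit. Coefficients linking independent series have a third threshold, $4.30^m$, although their asymptotic variance does not depend on $m$. For restrictions whose variance does depend on $m$, a wild bootstrap test is asymptotically exact everywhere above the consistency threshold.

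## 1. Introduction

Periodic vector autoregressive (PVAR) models describe multivariate series whose dynamics change with the season. Their least squares theory under independent innovations is given by Ursu and Duchesne (2009). Boubacar Maïnassara and Ursu (2023), hereafter BMU, extended it to weak models, in which the innovations are only uncorrelated. The asymptotic covariance is then a sandwich matrix, and the Wald test is modified by estimating this matrix, for instance with a heteroskedasticity and autocorrelation consistent (HAC) estimator.

The noise that illustrates this theory is a product of $m+1$ consecutive Gaussian variables. It goes back to Romano and Thombs (1996), and periodic versions appear in Francq, Roy and Saidi (2011) and Boubacar Maïnassara and Ursu (2024). BMU compute the sandwich matrix of an example for general $m$. Some entries grow like $3^m$, while others do not move. Their theorems keep $m$ fixed, which leaves a natural question: *how much data does weak PVAR inference need for a given $m$?*

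Moment calculations give the wrong answer. The variance formula suggests that consistency requires $N\gg3^m$, and a fourth-moment Lyapunov condition suggests that normality requires $N\gg(105/9)^m\approx11.67^m$. We prove that the correct bases are $2.07$ and $5.44$, and we obtain the limit laws on both sides of each.

The closest earlier results concern sums of *independent* products with a growing number of factors (Bovier, Kurkova and Löwe, 2002; Ben Arous, Bogachev and Molchanov, 2005; Cranston and Molchanov, 2005). The two critical points, for the law of large numbers and for the central limit theorem, and the entropy function that locates them come from that literature; see also Chatterjee and Diaconis (2018). Here consecutive products share all but one factor and pass through an autoregressive filter. The statistics are also ratios computed from residuals.

Large products therefore occur in clusters, as do the large moving sums of Komlós and Tusnády (1975). We handle them by adapting the point process method of Davis and Hsing (1995) and Davis and Mikosch (1998), and the tail process of Basrak and Segers (2009). Those theorems, like the self-normalized results of McElroy and Politis (2002), concern one fixed heavy-tailed process. They do not apply to the present noise, which has all moments and whose effective tail index depends on the sample size. To our knowledge, weak autoregressions have not been studied in this regime, even for one series and one season.

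Section 2 introduces the model and the thresholds. Section 3 treats the least squares estimator, and Section 4 treats tests of a linear restriction. Section 5 concludes. All proofs are in the Appendix.

## 2. Weak PVAR models with product noise

Consider the $d$-dimensional model of period $s$,
$$
Y_t=\sum_{k=1}^{p(\nu)}\Phi_k(\nu)Y_{t-k}+\epsilon_t,\qquad \epsilon_t=M_\nu^\top u_t,\qquad t\equiv\nu \pmod s,
$$
where
$$
u_{i,t}=\eta_{i,t}\,\eta_{i,t-1}\cdots\eta_{i,t-m},\qquad i=1,\dots,d,
$$
the $\eta_{i,t}$ are iid $\mathcal N(0,1)$, and $M_\nu$ is upper triangular. We observe $N$ cycles of the periodically stationary solution, together with the initial values needed for the regressions. We make two assumptions.

**(A1)** The coefficients do not depend on $N$, the model is causal, and each $\Sigma(\nu)=M_\nu^\top M_\nu$ is non-singular.

**(A2)** $m=m_N\to\infty$ and $(\log N)/m\to c\in(0,\infty]$.

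Fix a season $\nu$ with $p=p(\nu)\ge1$. Write $\sum'$ for summation over the set $\mathcal T$ of its $N$ sample dates. Put
$$
X_t=(Y_{t-1}^\top,\dots,Y_{t-p}^\top)^\top,\qquad W_t=X_t\otimes\epsilon_t,\qquad \hat\Omega=N^{-1}{\sum}'X_tX_t^\top .
$$
The least squares estimator of $\beta=\operatorname{vec}(\Phi_1(\nu),\dots,\Phi_p(\nu))$ satisfies
$$
\hat\beta-\beta=(\hat\Omega^{-1}\otimes I_d)\,N^{-1}{\sum}'W_t. \tag{1}
$$
By causality, for $t\equiv\nu$,
$$
\epsilon_t=\sum_i\mu_i u_{i,t},\qquad X_t=\sum_i\sum_{j\ge1}x_{i,j}u_{i,t-j}, \tag{2}
$$
where the vectors $\mu_i$ and $x_{i,j}$ do not depend on $m$, and $x_{i,j}$ decays geometrically in $j$. The matrix $\Omega=\mathbb E X_tX_t^\top=\sum x_{i,j}x_{i,j}^\top$ is non-singular.

Let $\Theta_S=\Omega^{-1}\otimes\Sigma(\nu)$ be the asymptotic covariance under iid noise, and let $y_{i,j}=(\Omega^{-1}x_{i,j})\otimes\mu_i$. Distinct products $u_{i,t}u_{i',t-j}$, $j\geq1$, are orthogonal, and $\mathbb E u_{i,t}^2u_{i,t-j}^2=3^{\max(m+1-j,0)}$. The sandwich matrix of BMU is therefore
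$$
\Theta_m=\Theta_S+\sum_i\sum_{j=1}^m(3^{m+1-j}-1)\,y_{i,j}y_{i,j}^\top,
\qquad
\frac{\Theta_m}{3^{m+1}}\to\Theta_\infty:=\sum_{i,j}3^{-j}y_{i,j}y_{i,j}^\top. \tag{3}
$$
Call a vector $\ell$ *sensitive* if $\ell^\top\Theta_\infty\ell>0$. Otherwise $\ell^\top\Theta_m\ell=\ell^\top\Theta_S\ell$ for every $m$. When $d=1$, every $\ell\ne0$ is sensitive.

The thresholds are expressed through
$$
\Lambda(q)=\log\mathbb E|\eta|^q=\log\frac{2^{q/2}\,\Gamma((q+1)/2)}{\sqrt\pi},\qquad J(q)=q\Lambda'(q)-\Lambda(q).
$$
The function $J$ increases strictly from $0$ to $\infty$ on $(0,\infty)$. With $\gamma$ denoting Euler's constant, set
$$
c_1=J(2)=2-\gamma-\log2,\qquad c_2=2c_1,\qquad c_3=J(4)=2c_1+\tfrac43-\log3 .
$$
Numerically, $e^{c_1}\approx2.074$, $e^{c_2}\approx4.303$ and $e^{c_3}\approx5.441$.

Define indices $\alpha,\alpha^\circ$ and scales $a_N,a_N^\circ$ by
$$
J(2\alpha)=c,\qquad 2J(\alpha^\circ)=c,\qquad N\,\mathbb P(u_{1,0}^2>a_N)=1,\qquad N\,\mathbb P(|u_{1,0}u_{2,0}|>a_N^\circ)=1 .
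$$
Both indices are infinite if $c=\infty$. The values $c_1,c_2,c_3$ correspond to $\alpha=1$, $\alpha^\circ=2$ and $\alpha=2$.

## 3. Asymptotic behaviour of the least squares estimator

### 3.1. Clusters of large innovations

A *profile of order $q>0$* is a random sequence $(R_h)_{h\in\mathbb Z}$ defined as follows. Its signs are iid, symmetric and independent of its magnitudes, and $|R_0|=1$. The ratios $|R_{h+1}/R_h|$ and $|R_{-h-1}/R_{-h}|$, $h\ge0$, are iid copies of $|\eta|/\chi_{q+1}$, where $\chi_{q+1}^2$ is an independent chi-squared variable with $q+1$ degrees of freedom. The logarithm of this ratio has negative mean. Hence $R_h\to0$ geometrically, almost surely, and $\vartheta=\mathbb P(\sup_h|R_h|=1)>0$.

To form a *cluster* $v=(v_{i,t})$, take a profile of order $2\alpha$ conditioned on $\sup_h|R_h|=1$. Choose a series $\iota$ and a date $\tau\in\{1,\dots,s\}$ independently and uniformly, and put $v_{i,t}=\mathbf 1_{\{i=\iota\}}R_{t-\tau}$. Substitute $v$ for $u$ in (2), and let $V$ and $G$ be the resulting sums of $X_t\otimes\epsilon_t$ and $X_tX_t^\top$ over all integers $t\equiv\nu$.

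Let $(V_k,G_k)$ be iid copies of $(V,G)$. Independently, let $P_1>P_2>\cdots$ be a Poisson process with mean number $ds\vartheta x^{-\alpha}$ of points above $x$. Set
$$
\mathbf S=\sum_kP_kV_k\quad(\alpha<2),\qquad \mathbf G=\sum_kP_kG_k\quad(\alpha<1).
$$
These series are limits in probability of the sums over $P_k>\delta$ as $\delta\downarrow0$.

### 3.2. The three regimes

**Theorem 3.1.** *Assume* (A1) *and* (A2). *Then $\hat\beta$ is consistent if and only if $c\ge c_1$. Moreover:*

1. *If $c<c_1$, then $\mathbf G$ is almost surely positive definite and*
$$\hat\beta-\beta\xrightarrow{d}(\mathbf G^{-1}\otimes I_d)\mathbf S .$$
*The limit is almost surely non-zero.*

2. *If $c_1<c<c_3$, then*
$$\frac N{a_N}(\hat\beta-\beta)\xrightarrow{d}(\Omega^{-1}\otimes I_d)\mathbf S .$$
*The limit is strictly stable with index $\alpha\in(1,2)$, and is non-degenerate in every sensitive direction. The rate is $N/a_N=N^{1-2\Lambda'(2\alpha)/c+o(1)}$.*

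3. *If $c\ge c_3$, then*
$$\frac N{\sqrt{D_N}}(\hat\beta-\beta)\xrightarrow{d}\mathcal N(0,\Theta_\infty),$$
*where $D_N=N3^{m+1}$ for $c>c_3$, and $D_N=N\,\mathbb E(u_{1,0}^4;\,u_{1,0}^2\le a_N)$ for $c=c_3$.*

The proof is given in Section A.5.

**Remark 3.1.** The thresholds do not depend on the dimension, the period, the orders or the coefficients.

**Remark 3.2.** If $c_1\le c<\log3$, the estimator is consistent although the nominal variance $\Theta_m/N$ diverges. That variance is produced by products too large to occur in the sample.

### 3.3. Example

Suppose that $N^{1/m}\to e^{J(3)}\approx3.34$. Then $\alpha=3/2$. In a sensitive direction, formula (3) predicts a Gaussian error of order about $N^{-0.045}$. The actual error has a $3/2$-stable limit and is of order about $N^{-0.075}$.

## 4. Testing a linear restriction

We test $H_0:\ell^\top\beta=r_0$. Let $\hat W_t=X_t\otimes\hat\epsilon_t$, where $\hat\epsilon_t$ is the least squares residual. The HAC estimator of BMU is
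$$
\hat\Theta=(\hat\Omega^{-1}\otimes I_d)\Big\{\frac1N\sum_{t,t'\in\mathcal T}f\Big(\frac{t-t'}s\,b_N\Big)\hat W_t\hat W_{t'}^\top\Big\}(\hat\Omega^{-1}\otimes I_d).
$$

**(A3)** The kernel $f$ is even, continuous, positive definite and compactly supported, with $f(0)=1$. The bandwidth satisfies $b_N\to0$ and $Nb_N\to\infty$.

This includes the Bartlett kernel used in their simulations. The modified Wald statistic is $T_N^2$, where
$$
T_N=\frac{\sqrt N(\ell^\top\hat\beta-r_0)}{(\ell^\top\hat\Theta\ell)^{1/2}} .
$$
The standard Wald statistic replaces $\hat\Theta$ by $\hat\Omega^{-1}\otimes\hat\Sigma(\nu)$, where $\hat\Sigma(\nu)$ is the residual covariance.

For $1<\alpha<2$ and $0\le\varpi\le1$, consider a Poisson process on $\mathbb R\setminus\{0\}$ with intensity
$$
\Pi(dx)=\alpha\{\varpi\mathbf 1_{x>0}+(1-\varpi)\mathbf 1_{x<0}\}|x|^{-\alpha-1}dx .
$$
Let $S$ be the compensated, mean-zero sum of its points, and let $U$ be the sum of their squares. We write $\mathcal L(\alpha,\varpi)$ for the law of $S/\sqrt U$. It is the limit law found by Logan, Mallows, Rice and Shepp (1973) for self-normalized sums of iid heavy-tailed variables.

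### 4.1. Sensitive restrictions

**Theorem 4.1.** *Assume* (A1)–(A3) *and $H_0$, with $\ell$ sensitive.*

1. *If $c\ge c_3$, then $T_N\xrightarrow{d}\mathcal N(0,1)$. The ratio $\ell^\top\hat\Theta\ell/\ell^\top\Theta_m\ell$ tends to one in probability if $c>c_3$. If $(\log N-c_3m)/\sqrt m\to x\in\mathbb R$, this ratio tends instead to*
$$\mathbb P\big\{\mathcal N(0,\,2\pi^2-160/9)\le x\big\}.$$

2. *If $c_1<c<c_3$, then $T_N\xrightarrow{d}\mathcal L(\alpha,\varpi)$, where*
$$\varpi=\frac{\mathbb E(\lambda^\top V)_+^\alpha}{\mathbb E|\lambda^\top V|^\alpha},\qquad\lambda=(\Omega^{-1}\otimes I_d)\ell .$$
*The limit of $T_N^2$ is not $\chi^2_1$.*

3. *If $c<c_1$ and $d=p=1$, then $T_N$ converges in law to a variable $T$ with $\liminf_{x\to\infty}x^\alpha\,\mathbb P(|T|>x)>0$.*

*For every $c>c_1$, the standard Wald statistic tends to infinity in probability.*

**Remark 4.1.** When $\log N=c_3m+o(\sqrt m)$, the HAC estimator recovers only half of the sandwich variance, yet the test is valid. The estimator $\hat\beta$ loses the same half, because both miss the same rare products.

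**Remark 4.2.** In part 2, the model enters the limit only through $\varpi$, and the kernel and bandwidth do not enter at all. If $\varpi=1/2$, the limit has variance $1$ and fourth moment $1+\alpha$.

### 4.2. Coefficients linking independent series

In the analytic example of BMU, the variances of the off-diagonal coefficients are unaffected by $m$. One might expect standard inference on them to be unaffected too. The next theorem shows that this holds only above a third threshold.

**Theorem 4.2.** *Assume* (A1)–(A3) *and $c>c_1$. Let $d=2$, and suppose that all the matrices $\Phi_k(\cdot)$ and $\Sigma(\cdot)$ are diagonal. Let $\ell^\top\beta=0$ be an off-diagonal coefficient, estimated in the unconstrained model. Then $\ell^\top\Theta_m\ell=\ell^\top\Theta_S\ell$ for all $m$, and the following hold.*

1. *If $c<c_2$, then $(N/a_N^\circ)\,\ell^\top\hat\beta$ has a non-degenerate symmetric $\alpha^\circ$-stable limit, and $a_N^\circ=o(\sqrt N)$. The standard Wald statistic tends to zero in probability, and $T_N\xrightarrow{d}\mathcal L(\alpha^\circ,1/2)$.*

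2. *If $c\ge c_2$, then $T_N\xrightarrow{d}\mathcal N(0,1)$. If $c>c_2$, then also $\sqrt N\,\ell^\top\hat\beta\xrightarrow{d}\mathcal N(0,\ell^\top\Theta_S\ell)$, so the standard test is valid.*

Thus, for $c_1<c<c_2$, the off-diagonal coefficients are estimated faster than $\sqrt N$, while the diagonal ones are estimated more slowly.

### 4.3. A test that is valid above the consistency threshold

The failure in Theorem 4.1(2) can be repaired without knowing $m$. We use a linearized form of the recursive wild bootstrap of Gonçalves and Kilian (2004). The idea that a bootstrap can be valid by reproducing a conditional law is developed by Cavaliere and Georgiev (2020).

Draw iid symmetric signs $w_t$ and put $\epsilon_t^*=w_t\hat\epsilon_t$ for $1\le t\le Ns$. Generate $Y_t^*$ from the fitted model, with zero initial values, and let $X_t^*$ be the corresponding regressors. Compute
$$
\Delta^*=N^{-1}{\sum}'\hat\lambda^\top(X_t^*\otimes\epsilon_t^*),\qquad \hat\lambda=(\hat\Omega^{-1}\otimes I_d)\ell .
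$$
Repeat this independently $g$ times. Reject $H_0$ if $|\ell^\top\hat\beta-r_0|$ is among the $g_0$ largest of the numbers $|\ell^\top\hat\beta-r_0|,|\Delta_1^*|,\dots,|\Delta_g^*|$, where $1\le g_0\le g$ are fixed.

**Theorem 4.3.** *Assume* (A1), (A2) *and $c>c_1$, with $\ell$ sensitive. The rejection probability tends to $g_0/(g+1)$ under $H_0$, and to one under every fixed alternative.*

The proofs of Theorems 4.1–4.3 are given in Sections A.6–A.8.

## 5. Conclusions

Under product noise, weak PVAR inference has three sharp exponential thresholds. The first separates consistency from a random limit. The second governs coefficients linking independent series. The third governs normality and the modified Wald test in sensitive directions. The last is a limitation of the chi-squared approximation, since a wild bootstrap remains valid down to the first.

The results are asymptotic in $m$ and give no error bound for a small value such as $m=2$. We have not treated the case $m/\log N\to\infty$, the autoregressive spectral estimator of the sandwich matrix, or joint tests of several restrictions.

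## Appendix: Proofs of the main results

### A.1. Notation and tail estimates

Put $n=m+1$ and write $a=a_N$. The constants $C$ and $\rho\in(0,1)$ do not depend on $N$ and may change from line to line. A *site* is a pair $(i,t)$.

Let $\mathcal M$ be the $\sigma$-field generated by all the $|\eta_{i,t}|$. The sign of $u_{i,t}$ is the sign of $\eta_{i,t}$ times a function of earlier signs. Hence the signs of the $u_{i,t}$ are iid, symmetric and independent of $\mathcal M$.

A *filter* is a sequence
$$
Q_t=\sum_ek_ez_{e,t},\qquad z_{e,t}=u_{i,t-j}\,u_{i',t-j'},\qquad e=(i,j,i',j'),
$$
with $j,j'\ge0$ and $|k_e|\le C\rho^{j+j'}$. A term is a *square* if its two sites coincide, and a *cross term* if $i\ne i'$. A filter is *centred* if it contains no squares. It is a *score* if $j=0<j'$ in all its terms. By (2), the entries of $X_tX_t^\top$ are filters and those of $W_t$ are scores.

We treat two settings together.

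- In the *main setting*, all terms are allowed. Each series has a process $Z_t=u_{i,t}^2$, and $K(\theta)=\Lambda(2\theta)$.
- In the *cross setting*, $d=2$ and only cross terms are allowed. We put $Z_t=|u_{1,t}u_{2,t}|$ and $K(\theta)=2\Lambda(\theta)$, and $\alpha,a$ stand for $\alpha^\circ,a_N^\circ$.

In both settings, $Z_t$ is a moving product of $n$ iid factors $\omega$, with $K(\theta)=\log\mathbb E\omega^\theta$ and $\alpha K'(\alpha)-K(\alpha)=c$. We often use the following comparison.

**(D)** In the main setting, $|z_{e,t}|$ is at most the larger of the values of $Z$ at its two sites. In the cross setting, the process $(|z_{e,t}|)_t$ has the law of $(Z_t)_t$.

For a positive semidefinite matrix $F$ indexed by $\mathcal T$, with unit diagonal, define the seminorm $\|x\|_F^2=\sum F_{tt'}x_tx_{t'}$. The matrix of ones gives $|\sum'x_t|$. The *HAC matrix* is $F_{tt'}=f((t-t')b_N/s)$. We always have $\|x\|_F\le\sum'|x_t|$. If $e$ is not a square and $I\subset\mathcal T$ is $\mathcal M$-measurable, orthogonality of the signs gives
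$$
\mathbb E\big(\|z_e\mathbf 1_I\|_F^2\mid\mathcal M\big)=\sum_{t\in I}z_{e,t}^2. \tag{4}
$$

**Lemma A.1.** *Let $\alpha<\infty$, and let $B_k$ be a product of $n-k$ factors $\omega$. There are $\alpha_N\to\alpha$ such that, for large $N$, all $x,y>0$ and $0\le k<n$,*
$$
N\,\mathbb P(B_k>xa)\le C\sqrt{k+1}\;x^{-\alpha_N}e^{-kK(\alpha_N)}, \tag{5}
$$
$$
N\,\mathbb P(Z_0>xa,\ Z_k>ya)\le C\rho^k(xy)^{-\alpha_N/2}. \tag{6}
$$
*For fixed $k$ and $x$, the left side of (5) tends to $x^{-\alpha}e^{-kK(\alpha)}$. Also,*
$$
\log a=nK'(\alpha_N),\qquad \log N=n\{\alpha_NK'(\alpha_N)-K(\alpha_N)\}+O(\log n). \tag{7}
$$

*Proof.* Cramér's theorem gives $n^{-1}\log a\to K'(\alpha)$. Define $\alpha_N$ by the first identity in (7). Following Bahadur and Ranga Rao (1960), tilt the law of each factor by $\omega^{\alpha_N}e^{-K(\alpha_N)}$. With $\xi=\log(B_k/a)$,
$$
\mathbb P(B_k>xa)=e^{(n-k)K(\alpha_N)}a^{-\alpha_N}\,\tilde{\mathbb E}\big(e^{-\alpha_N\xi};\ \xi>\log x\big).
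$$
Under the tilt, $\xi$ has mean $-kK'(\alpha_N)$. The characteristic function of a tilted $\log\omega$ is a ratio of gamma functions, and it decays exponentially, uniformly for $\alpha_N$ in a compact set. Fourier inversion therefore bounds the density of $\xi$ by $C(n-k)^{-1/2}$. For fixed $k$, it also shows that this density is equivalent to $(2\pi nK''(\alpha))^{-1/2}$, locally uniformly.

The case $k=0$, $x=1$ gives the second identity in (7). Dividing by this case gives the stated limit, and gives (5) because $n/(n-k)\le k+1$.

For (6), write $Z_0=BU$ and $Z_k=BU'$. Here $B$ has the law of $B_k$, and $U,U'$ are products of $k$ factors, all three being independent. The event in (6) implies $B>a(xy/UU')^{1/2}$. By (5), $N$ times its probability is at most
$$
C\sqrt{k+1}\,(xy)^{-\alpha_N/2}\exp\big[k\{2K(\alpha_N/2)-K(\alpha_N)\}\big].
$$
Strict convexity of $K$ and $K(0)=0$ complete the proof. ∎

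By (D) and (5), $N\mathbb P(|z_{e,t}|>xa)\le Cx^{-\alpha_N}$ uniformly in $e$. Integration gives, for $0<\theta<\alpha<r$ and $\delta\le1$,
$$
N\,\mathbb E\big(|z_{e,t}/a|^r;\ |z_{e,t}|\le\delta a\big)\le C\delta^{r-\alpha_N},\qquad
\mathbb E\Big({\sum}'|z_{e,t}/a|^r\Big)^{\theta/r}\le C. \tag{8}
$$
For the second bound, apply Jensen's inequality to the terms below $a$, and subadditivity of $x^{\theta/r}$ to the others.

### A.2. The stable limit

In the main setting, clusters are defined in Section 3.1. In the cross setting, take two independent profiles $R_1,R_2$ of order $\alpha$, conditioned on $\sup_h|R_{1,h}R_{2,h}|=1$. Put $v_{i,t}=R_{i,t-\tau}$, with $\tau$ uniform on $\{1,\dots,s\}$. The heights $P_k$ then have mean number $s\vartheta x^{-\alpha}$ above $x$, where $\vartheta$ is the probability of the conditioning event.

Write $Q[v]$ for the sum over $t\equiv\nu$ of the filter $Q$ applied to $v$. This sum converges absolutely because profiles decay geometrically.

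**Lemma A.2.** *Let $\alpha<2$ and let $F$ be the HAC matrix. Jointly for finitely many centred filters, or arbitrary filters if $\alpha<1$,*
$$
a^{-1}{\sum}'Q_t\xrightarrow{d}\sum_kP_kQ[v_k],\qquad a^{-2}\|Q\|_F^2\xrightarrow{d}\sum_kP_k^2Q[v_k]^2 .
$$
*The first limit is strictly $\alpha$-stable. It is non-degenerate unless $Q[v]=0$ almost surely. Moreover, $\mathbb E|Q[v]|^\alpha<\infty$.*

*Proof.*

◇ **Step 1: Poisson limit of the peaks.** Call $\tau$ a *$\delta$-peak* of $Z$ if $Z_\tau>\delta a$ and $Z_\tau>Z_{\tau+h}$ for $0<|h|<n$.

Fix $L$. Write $Z_\tau=BU$, where $U$ contains the first $L$ and the last $L$ factors of the window. The ratios $|u_{i,\tau+h}/u_{i,\tau}|$, $|h|\le L$, involve only these factors and factors outside the window, so they are independent of $B$. By Lemma A.1,
$$
N\,\mathbb P(B>xa/U\mid U)\to x^{-\alpha}U^\alpha e^{-2LK(\alpha)},
$$
and (5) provides an integrable bound.

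Thus conditioning on $Z_\tau>xa$ asymptotically tilts each factor of $U$ by $\omega^\alpha$, and leaves the outside factors unchanged. A Gaussian magnitude tilted by $|\eta|^q$ has the law of $\chi_{q+1}$. Hence the ratios converge to those of the unconditioned profiles.

By (6), checking the peak condition only for $|h|\le L'$ changes its probability by $O(\rho^{L'}/N)$. Letting $L'\to\infty$ shows that $N$ times the law of the height $Z_\tau/a$ and the ratios, on the peak event, converges. The limit is $\vartheta\alpha x^{-\alpha-1}dx$ on $(\delta,\infty)$ times the law of the conditioned profile.

We now use Theorem 2 of Arratia, Goldstein and Gordon (1989). Suppose each indicator in a family is independent of the indicators outside its neighbourhood. Then the family is within total variation distance $4(b_1+b_2)$ of independent Poisson variables with the same means. Here $b_1$ sums the products of probabilities over neighbouring pairs, and $b_2$ sums the joint probabilities over distinct neighbouring pairs.

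Apply this to the peak indicators, split according to a finite partition of the heights and ratios. The neighbourhoods have length $O(n)$. Two peaks of the same process are at distance at least $n$, where the values of $Z$ are independent. Hence $b_1+b_2=O(n/N)$.

The different series of the main setting are independent, and the signs are independent of $\mathcal M$. Consequently the $\delta$-peaks, marked with their series, season, height and signed ratios, converge to the clusters with $P_k>\delta$. The probability that two peaks lie within a given distance $o(N)$ of each other, or that a peak lies within such a distance of an end of the sample, tends to zero.

◇ **Step 2: truncation.** Keep a term $z_{e,t}$ if $j,j'\le L$ and both its sites lie within distance $L$ of the same $\delta$-peak. In the main setting, both sites must also belong to the series of that peak. This rule is $\mathcal M$-measurable.

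The entries of $F$ tend to one within a retained cluster. With probability tending to one, they vanish between different clusters. By Step 1, the truncated statistics converge to the asserted sums, restricted to $P_k>\delta$ and truncated at $L$.

◇ **Step 3: large terms are kept.** Fix $e$ and $x>0$. We claim that the probability of omitting some term with $|z_{e,t}|>xa$ vanishes when $N\to\infty$, then $L\to\infty$, then $\delta\to0$.

By (6) and independence at distances of at least $n$, the probability that two exceedances of $\delta a$ by the same $Z$ lie at a distance in $(L/2,2n]$ is at most $C_\delta(\rho^{L/2}+n/N)$. Outside this event, each exceedance lies within $L/2$ of a $\delta$-peak, namely the largest exceedance near it. By (D), this proves the claim for terms with $i=i'$.

Consider a cross term in the main setting. For any $y>0$, the inequality $|z_{e,t}|>xa$ implies that one of two independent values of $Z$ exceeds $ya$, or that both exceed $x^2a/y$. Summing over $t$ gives a probability of at most $Cy^{-\alpha_N}+O(1/N)$. Since $y$ is arbitrary, no such term occurs, with probability tending to one.

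In the cross setting, write $|z_{e,t}|=BU$ and $Z_{t-j}=BU'$. Here $B$ has the law of $B_{|j-j'|}$ and is independent of $(U,U')$, whose law does not depend on $N$. By (5),
$$
N\,\mathbb P(|z_{e,t}|>xa,\ Z_{t-j}\le\delta a)\le Cx^{-\alpha_N}\,\mathbb E\big(U^{\alpha_N};\ U'/U<\delta/x\big).
$$
The right side vanishes as $\delta\to0$. So large terms lie next to exceedances, and the claim follows.

◇ **Step 4: removal of the truncation.** For fixed $e$, Step 3 allows us to suppose that all omitted terms are at most $xa$. By (4) and (8) with $r=2$, their contribution to either seminorm is $o_P(a)$ as $x\to0$. For squares, when $\alpha<1$, use instead $\|\cdot\|_F\le\sum'|\cdot|$ and (8) with $r=1$.

The same inequalities give $\mathbb E\|z_e\mathbf 1_I/a\|_F^\theta\le C$ for $\theta<\min(\alpha,1)$, uniformly in $e$ and $I$. Since the $k_e$ decay geometrically, the total omitted part is negligible.

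For fixed $\delta$, the limiting sums converge as $L\to\infty$ by absolute convergence of $Q[v]$. Applying the preceding bounds to the difference of two truncations shows that they are Cauchy in probability as $\delta\to0$. The converging-together theorem (Billingsley, 1999, Theorem 3.2) gives the asserted convergence.

The Poisson sum $\sum P_k^2Q[v_k]^2$ is finite, so $\int\mathbb E\min(1,x^2Q[v]^2)\,x^{-\alpha-1}dx<\infty$. This is equivalent to $\mathbb E|Q[v]|^\alpha<\infty$. The superposition of $l$ independent copies of the Poisson process has the law of the original process with heights multiplied by $l^{1/\alpha}$. This gives strict stability. The Lévy measure of the first limit is non-zero unless $Q[v]=0$ almost surely. ∎

### A.3. Laws of large numbers

For $r\in\{1,2\}$ and $\alpha\ge r$, put
$$
D_{(r)}=N\,\mathbb EZ_0^r\quad(\alpha>r),\qquad D_{(r)}=N\,\mathbb E(Z_0^r;\ Z_0\le a)\quad(\alpha=r).
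$$
The case $r=1$ is used only for squares, and we then put $\gamma_e=1$. For $r=2$, put $\gamma_e=1$ in the cross setting. In the main setting, put $\gamma_e=3^{-|j-j'|}$ if $i=i'$, and $\gamma_e=0$ otherwise.

**Lemma A.3.** *For $x\in(0,1]$, the sum of $|z_{e,t}|^r$ over the first $\lfloor xN\rfloor$ dates of $\mathcal T$, divided by $D_{(r)}$, tends in probability to $x\gamma_e$. Uniformly in $e$,*
$$
\mathbb E\Big({\sum}'|z_{e,t}|^r/D_{(r)}\Big)^{1/2}\le C .
$$
*If $\alpha=r$, then $a^r=o(D_{(r)})$.*

*Proof.* Put $h=|j-j'|$. We leave the cross terms of the main setting to the last step.

◇ **Step 1: the case $\alpha>r$.** We have $\mathbb E|z_{e,t}|^r=\gamma_e\mathbb EZ_0^r$ for $n\ge h$, and always $\mathbb E|z_{e,t}|^r\le\mathbb EZ_0^r$. The latter gives the uniform bound. Since $rK'(r)-K(r)<c$, we can choose $\theta\in(1,2)$ with
$$
K(r\theta)-\theta K(r)<(\theta-1)c .
$$
Split the dates into $n+h$ classes of independent terms. For independent centred variables, $\mathbb E|\sum\xi_l|^\theta\le2\sum\mathbb E|\xi_l|^\theta$ (von Bahr and Esseen, 1965). Together with Minkowski's inequality, this bounds the $\theta$-th moment of the centred, normalized sum by
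$$
C(n/N)^{\theta-1}e^{n\{K(r\theta)-\theta K(r)\}}\to0 .
$$

◇ **Step 2: the case $\alpha=r$.** By Lemma A.1 and Fatou's lemma,
$$
\liminf D_{(r)}/a^r\ge\int_0^1rx^{r-1}(x^{-r}-1)\,dx=\infty .
$$
By (5) and (D), the terms with $|z_{e,t}|>a$ contribute a sum whose square root has mean $O(a^{r/2})$, uniformly in $e$. Also $N\mathbb E\min(|z_{e,t}|,a)^r\le2(D_{(r)}+a^r)$ by (D). These two facts give the uniform bound.

Put $\zeta_t=|z_{e,t}|^r\mathbf 1_{\{|z_{e,t}|\le a\}}$. By (8) and the Cauchy–Schwarz inequality, $N\mathbb E\zeta_0\zeta_k\le Ca^{2r}$ for all $k$. For $h\le k<n-h$, integrating (6) over $(0,1]^2$ and using (D) improves the bound to $C\rho^ka^{2r}$. The integral is finite because $\alpha_N/2<r$ with a fixed margin. For $k\ge n+h$, the variables are independent. Hence the truncated sum has variance $O(a^{2r})=o(D_{(r)}^2)$.

It remains to compare the means. In the cross setting they are equal. Otherwise write $|z_{e,t}|=BU$, where $B$ has the law of $B_h$ and $U$ is an independent product of $2h$ Gaussian magnitudes. By (5), separating $U<1$ from $U\ge1$,
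$$
N\,\mathbb E\{(BU)^r;\ BU\le a\}=\mathbb EU^r\cdot N\,\mathbb E(B^r;\ B\le a)+O(a^r).
$$
The same formula applies to $Z_0$, with $U$ replaced by a product of $h$ factors $\omega$. The ratio of the two means therefore tends to $\gamma_e$.

◇ **Step 3: cross terms in the main setting.** Here $r=2$ and $\mathbb E\sum'z_{e,t}^2=N$. If $\alpha>2$, then $D_{(2)}=N3^n$. If $\alpha=2$, then (7) gives $a^2=N3^{n(1+o(1))}$, and $D_{(2)}\ge a^2$ eventually. In both cases $N=o(D_{(2)})$. ∎

Dividing $\mathcal T$ into a large fixed number of equal parts gives a useful consequence:
$$
\text{the largest sum of }|z_{e,t}|^r\text{ over }o(N)\text{ consecutive dates of }\mathcal T\text{ is }o_P(D_{(r)}). \tag{9}
$$

### A.4. The Gaussian limit

**Lemma A.4.** *Let $\alpha\ge2$, let $Q$ be a score, and put $\sigma^2=\sum_ek_e^2\gamma_e$. For the HAC matrix $F$,*
$$
D_{(2)}^{-1/2}{\sum}'Q_t\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad D_{(2)}^{-1}\|Q\|_F^2\xrightarrow{p}\sigma^2 .
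$$

*Proof.* By (4) and the uniform bound of Lemma A.3, we may suppose that $Q$ has finitely many terms. Distinct pairs $(e,t)$ involve distinct pairs of sites. Hence
$$
\mathbb E(\|Q\|_F^2\mid\mathcal M)=\sum_ek_e^2{\sum}'z_{e,t}^2=D_{(2)}\{\sigma^2+o_P(1)\}.
$$
The remaining part of $\|Q\|_F^2$ is a linear combination of products of two or four distinct signs. Each such product arises from boundedly many choices of $(e,t,e',t')$. By orthogonality,
$$
\operatorname{var}(\|Q\|_F^2\mid\mathcal M)\le C\sum_{e,e'}\ \sum_{|t-t'|\le C/b_N}z_{e,t}^2z_{e',t'}^2=o_P(D_{(2)}^2),
$$
where the last step uses (9). This proves the second assertion. The same argument with $F$ equal to the identity gives $\sum'Q_t^2/D_{(2)}\to\sigma^2$.

Given $\mathcal M$, the $Q_t$ are martingale differences in the filtration of the signs. By (9), they are bounded by an $\mathcal M$-measurable quantity of order $o_P(D_{(2)}^{1/2})$. A martingale difference array with uniformly vanishing increments, whose sum of squares tends to $\sigma^2$, has a $\mathcal N(0,\sigma^2)$ limit (McLeish, 1974). Apply this conditionally on $\mathcal M$, along subsequences on which the preceding conditional statements hold almost surely. ∎

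Define the *scale* $A$ by $A=a$ if $\alpha<2$, and $A=D_{(2)}^{1/2}$ if $\alpha\ge2$. From now on, $A$ and $D_{(r)}$ refer to the main setting and $A^\circ$ to the cross setting. By (4), (8) and Lemma A.3, for every admissible $F$,
$$
\|Q\|_F=O_P(A)\ \text{ for centred filters},\qquad \|Q\|_F=O_P(A^\circ)\ \text{ for filters of cross terms}. \tag{10}
$$
By (7), $n^{-1}\log(a^r/N)\to K(\alpha)+(r-\alpha)K'(\alpha)$. This is the value at $r$ of a tangent to $K$, so it is less than $K(r)$ unless $\alpha=r$.

In the main setting, $K(1)=0$, $K'(1)=c_1$, and both $2c_1$ and $c_3$ exceed $\log3$. It follows that
$$
A=o(N),\qquad N=o(A^2),\qquad 3^n=o(A^2)\qquad\text{for }c>c_1. \tag{11}
$$
For $\alpha\ge2$, these relations use $D_{(2)}=N3^{n(1+o(1))}$. In the cross setting $K(2)=0$, so $a_N^\circ=o(\sqrt N)$ for $c<c_2$.

### A.5. Proof of Theorem 3.1

Suppose first that $c\ge c_1$. Then $A=o(D_{(1)})$, by (11) if $c>c_1$ and by Lemma A.3 if $c=c_1$. Split $X_tX_t^\top$ into squares and a centred filter. Lemma A.3 and (10) give
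$$
D_{(1)}^{-1}{\sum}'X_tX_t^\top\xrightarrow{p}\Omega,\qquad \hat\beta-\beta=O_P(A/D_{(1)})=o_P(1).
$$
For $c>c_1$ we have $D_{(1)}=N$. Parts 2 and 3 follow from (1), Lemmas A.2 and A.4, and the Cramér–Wold device. In part 3, the variance $\sigma^2$ of the score $\lambda^\top W_t$ is $\ell^\top\Theta_\infty\ell$. In part 2, the rate follows from (7).

To check non-degeneracy, condition on $\iota$, $\tau$ and the magnitudes of the cluster. Then $\lambda^\top V$ has mean zero and variance
$$
\sum_{t\equiv\nu}\sum_{j\ge1}(\ell^\top y_{\iota,j})^2v_{\iota,t}^2v_{\iota,t-j}^2. \tag{12}
$$
If $\ell$ is sensitive, this is positive for some value of $\iota$.

Now let $c<c_1$. Lemma A.2 gives $a^{-1}(\sum'W_t,\sum'X_tX_t^\top)\xrightarrow{d}(\mathbf S,\mathbf G)$. For $y\ne0$, averaging $y^\top Gy$ over the signs gives $\sum_{t,j}(y^\top x_{\iota,j})^2v_{\iota,t-j}^2$. This is positive for some $\iota$, because $\Omega$ is non-singular.

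Thus, as long as $G_1+\dots+G_k$ has a non-trivial kernel, a later term almost surely reduces that kernel. Hence $\mathbf G$ is positive definite. Finally, $\Theta_\infty\ne0$, so by (12) some projection of $\mathbf S$ is non-degenerate stable. Therefore $\mathbb P(\mathbf S=0)=0$, which proves part 1 and the inconsistency. ∎

### A.6. Proof of Theorem 4.1

◇ **Step 1: replacing the residuals.** Under $H_0$,
$$
T_N=\frac{\sum'\hat\lambda^\top W_t}{\|\hat\lambda^\top\hat W\|_F},\qquad \hat W_t-W_t=-(X_tX_t^\top\otimes I_d)(\hat\beta-\beta).
$$
Let $c>c_1$. We have $|X_t|^2\le C\sum_{i,j}\rho^ju_{i,t-j}^2$. By (9) and Lemma A.3, every entry $\xi_t$ of $X_tX_t^\top$ therefore satisfies
$$
\|\xi\|_F^2\le\sum_{|t-t'|\le C/b_N}|X_t|^2|X_{t'}|^2=o_P(N^2). \tag{13}
$$
Since $\hat\beta-\beta=O_P(A/N)$, the coordinates of $\hat W-W$ have seminorm $o_P(A)$. As $\hat\lambda\to\lambda$, both the numerator and the denominator of $T_N$ agree, up to $o_P(A)$, with those computed from the score $\lambda^\top W_t$.

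The argument used for $\hat\Omega$ also gives $\hat\Sigma(\nu)\to\Sigma(\nu)$. By Theorem 3.1, the standard Wald statistic divided by $A^2/N$ has an almost surely positive limit in law. It diverges by (11).

◇ **Step 2: the case $c\ge c_3$.** Lemma A.4 gives $T_N\xrightarrow{d}\mathcal N(0,1)$. With (3), it also gives
$$
\frac{\ell^\top\hat\Theta\ell}{\ell^\top\Theta_m\ell}=\frac{D_{(2)}}{N3^n}\{1+o_P(1)\}.
$$
The fraction on the right equals one if $c>c_3$. If $c=c_3$, it is the probability that $\log Z_0\le\log a$ when the factors are tilted by $\omega^2/3$.

Under this tilt, $\log\omega$ has mean $K'(2)$ and variance $K''(2)=\pi^2/2-40/9$. The derivative of $\theta K'(\theta)-K(\theta)$ with respect to $K'(\theta)$ is $\theta$. So in the critical window, (7) gives $\log a-nK'(2)=(x/2+o(1))\sqrt n$. The central limit theorem yields the stated probability, since $4K''(2)=2\pi^2-160/9$.

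◇ **Step 3: the case $c_1<c<c_3$.** By Lemma A.2, $T_N$ converges to the sum of the points $P_k\lambda^\top V_k$ divided by the square root of their sum of squares. The non-zero points form a Poisson process with intensity proportional to $\Pi$.

Since $\alpha>1$, the variable $\lambda^\top V$ is integrable, and averaging over the signs shows that its mean is zero. Each sum over $P_k>\delta$ is thus already compensated. Its limit is the compensated sum of all the points, because $\int\min(x^2,|x|)\,\Pi(dx)<\infty$. The limit law of $T_N$ is therefore $\mathcal L(\alpha,\varpi)$.

Let $T=S/\sqrt U$, and put
$$
\psi(y)=\int(1-e^{-yx^2})\,\Pi(dx)=\Gamma(1-\alpha/2)\,y^{\alpha/2},\qquad \mu(y)=\int x(e^{-yx^2}-1)\,\Pi(dx).
$$
Weighting by $e^{-yU}$ changes the intensity to $e^{-yx^2}\Pi(dx)$. Using $U^{-1}=\int_0^\infty e^{-yU}dy$, we obtain
$$
\mathbb ET^2=\int_0^\infty\{\psi'(y)+\mu(y)^2\}e^{-\psi(y)}dy=1+\int_0^\infty\mu(y)^2e^{-\psi(y)}dy .
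$$
This exceeds one unless $\varpi=1/2$. If $\varpi=1/2$, the signs of the points are iid and symmetric. Averaging over them, and using $U^{-2}=\int_0^\infty ye^{-yU}dy$, gives
$$
\mathbb ET^4=3+2\int_0^\infty y\psi''(y)e^{-\psi(y)}dy=3-2(1-\alpha/2)=1+\alpha<3 .
$$
In neither case is $T^2$ distributed as $\chi_1^2$.

◇ **Step 4: the case $c<c_1$, $d=p=1$.** Take $\ell=1$. Lemma A.2 and polarization give the candidate limit
$$
T=\mathbf S\Big/\Big\{\sum_kP_k^2\,(V_k-G_k\mathbf S/\mathbf G)^2\Big\}^{1/2}.
$$
The variable $V$ takes both signs with positive probability, while $G\ge0$. Hence the denominator is almost surely positive, and $T_N\xrightarrow{d}T$.

Choose $\delta>0$ and $C$ so that the following two events have probabilities at least $\delta$ and $\delta y^{-\alpha}$ respectively, for all $y\ge1$:

- the points with $P_k\le1$ satisfy $\sum P_k(|V_k|+G_k)\le C$;
- exactly one point exceeds $1$, its height exceeds $y$, and its marks $|V|$ and $G$ lie in $[\delta,1/\delta]$.

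These events are independent. On their intersection, $|\mathbf S|\ge\delta y-C$ and $|\mathbf S/\mathbf G|$ is bounded. The terms $P_k(V_k-G_k\mathbf S/\mathbf G)$ sum to zero, so the term of the largest point is bounded by the sum of the absolute values of the others. The denominator of $T$ is therefore bounded uniformly in $y$. This gives the tail bound. ∎

### A.7. Proof of Theorem 4.2

Suppose that the coefficient belongs to the first equation. Split $X_t$ into the lags $X_t^{(1)}$ and $X_t^{(2)}$ of the two series, and regard $\ell$ as selecting a coordinate of $X_t^{(2)}$. The matrix $\Omega$ is block diagonal, so $\ell^\top y_{i,j}=0$ for all $i,j$. Formula (3) gives the equality of the variances.

The entries of $X_t^{(1)}X_t^{(2)\top}$ are filters of cross terms. By (10), $\hat\Omega_{12}=O_P(A^\circ/N)$. Write $\hat\Omega^{-1}\ell=(\hat y_1,\hat y_2)$. Then $\hat y_2$ tends to a vector $y\ne0$, and
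$$
\hat y_1=-\hat\Omega_{11}^{-1}\hat\Omega_{12}\hat y_2=O_P(A^\circ/N).
$$
Put $Q_t=y^\top X_t^{(2)}\epsilon_{1,t}$, a non-zero score of cross terms. By (10) and $A=o(N)$,
$$
N\ell^\top\hat\beta={\sum}'Q_t+o_P(A^\circ)+O_P(A^\circ A/N)={\sum}'Q_t+o_P(A^\circ).
$$
In particular, the estimation errors $\delta_1,\delta_2$ in the two blocks of the first equation satisfy $\delta_1=o_P(1)$ and $\delta_2=O_P(A^\circ/N)$.

The sequence in the denominator of $T_N$ is
$$
\hat y_2^\top X_t^{(2)}\epsilon_{1,t}+\hat y_1^\top X_t^{(1)}\hat\epsilon_{1,t}
-\hat y_2^\top X_t^{(2)}X_t^{(1)\top}\delta_1-\hat y_2^\top X_t^{(2)}X_t^{(2)\top}\delta_2 .
$$
By (10), (13) and Step 1 of Section A.6, the last three terms have seminorms $O_P(A^\circ A/N)$, $O_P(A^\circ)\,o_P(1)$ and $o_P(N)\,O_P(A^\circ/N)$. All are $o_P(A^\circ)$. The denominator is thus $\|Q\|_F+o_P(A^\circ)$.

Apply Lemmas A.2 and A.4 in the cross setting. We have $\alpha^\circ>1$, because $2J(1)\approx0.568<c_1$. The variable $Q[v]$ has positive conditional variance, as in (12). It is symmetric, because reversing all the signs of the first series reverses it. Step 3 of Section A.6 then identifies the limit of $T_N$ for $c<c_2$. In that case the standard Wald statistic is $O_P((a_N^\circ)^2/N)=o_P(1)$. For $c>c_2$, we have $A^\circ=\sqrt N$ and $\sigma^2=\ell^\top\Theta_S\ell$. ∎

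### A.8. Proof of Theorem 4.3

◇ **Step 1: an exchangeable family.** Extend each sequence of bootstrap signs to $\mathbb Z$. Let $\Delta_k$ be $N^{-1}\sum'\lambda^\top W_t$ computed from the noise $w_t^{(k)}u_t$, and let $\Delta_0$ be computed from $u_t$ itself. The law of $u$ is invariant under sign changes, so $(\Delta_0,\dots,\Delta_g)$ is exchangeable. Moreover, $\ell^\top(\hat\beta-\beta)=\Delta_0+o_P(A/N)$.

◇ **Step 2: approximation of the bootstrap statistics.** By Theorem 3.1, the estimators of all seasons are consistent. The fitted impulse responses at lag $j$ therefore differ from the true ones by $o_P(1)\rho^j$, uniformly in $j$, and $|\hat\epsilon_t-\epsilon_t|\le o_P(1)|X_t|$, uniformly in $t$. Here $X_t$ denotes the regressor vector of the season of $t$.

Write
$$
N(\Delta_k^*-\Delta_k)=\sum_{t\in\mathcal T}\sum_{j\ge1}\kappa_{t,j}\,w_t^{(k)}w_{t-j}^{(k)} .
$$
Its variance given the noise is $\sum\kappa_{t,j}^2$. For $t-j\ge1$,
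$$
|\kappa_{t,j}|\le o_P(1)\,\rho^j(|\epsilon_t|+|X_t|)(|\epsilon_{t-j}|+|X_{t-j}|).
$$
By (8) or Lemma A.3, $\sum_{t=1}^{Ns}(|\epsilon_t|+|X_t|)^4=O_P(A^2)$. The Cauchy–Schwarz inequality shows that these terms contribute $o_P(A^2)$.

For $t-j\le0$, we have $|\kappa_{t,j}|\le C\rho^j|\epsilon_t||\epsilon_{t-j}|$. The sum of their squares has mean $O(3^n)$, which is $o(A^2)$ by (11). Hence $\Delta_k^*=\Delta_k+o_P(A/N)$.

◇ **Step 3: absence of ties.** We show that both variables $N(\Delta_1\pm\Delta_0)/A$ have continuous limit laws. Each is the normalized sum of the score $\lambda^\top W_t$, with every term $z_{e,t}$ multiplied by $w_tw_{t-j'}\pm1$. These multipliers are bounded by $2$ and independent of $u$. After conditioning also on $w$, identity (4) holds as an upper bound with a factor $4$, so all the truncation estimates remain valid.

If $\alpha<2$, attach the signs $w$ to each cluster as additional independent marks in Step 1 of Lemma A.2. The cluster sum then has conditional second moment equal to twice (12). The limit is non-degenerate stable.

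If $\alpha\ge2$, the conditional mean in the proof of Lemma A.4 becomes
$$
\sum_ek_e^2{\sum}'z_{e,t}^2(2\pm2w_tw_{t-j'})=D_{(2)}\{2\sigma^2+o_P(1)\},
$$
since the part containing $w$ has conditional variance $o_P(D_{(2)}^2)$ by (9). The rest of that proof is unchanged, and the limit is $\mathcal N(0,2\sigma^2)$.

◇ **Step 4: conclusion.** By Step 3 and exchangeability, errors of order $o_P(A/N)$ leave the ordering of $|\Delta_0|,\dots,|\Delta_g|$ unchanged with probability tending to one. The rank of $|\Delta_0|$ is asymptotically uniform, which gives the level. Under a fixed alternative, $|\ell^\top\hat\beta-r_0|$ has a positive limit, while $\Delta_k^*=O_P(A/N)=o_P(1)$. ∎
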